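# On Model Selection without Eigenvalue Conditions: Stepwise Search under a Uniform Irrepresentable Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Best subset selection works for badly conditioned designs but requires a combinatorial search. Lasso and its refinements are computationally feasible, but their guarantees deteriorate with the eigenvalues of the design. The Irrepresentable Condition is usually read as a further limitation of Lasso.

We show that this condition makes the combinatorial search unnecessary, provided that it holds for all signs and all models up to a constant multiple of the true size $q$. No margin and no eigenvalue bound are needed. Under sub-Gaussian noise, a stepwise procedure that may add two predictors at a time attains the prediction rate $\sigma^2q\log p/n$. It selects the true model once every exchange of one true predictor for an irrelevant one costs a constant multiple of $\sigma^2\log p/n$ in fit. Under Gaussian noise, this requirement is necessary for every method up to the logarithm.

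The results cover Gaussian predictors with any unknown attractive or walk-summable dependence, given a sample of order $q\log p$. They also give a polynomial time method for learning walk-summable Gaussian graphical models with the optimal order of sample size. If the bound 1 in the condition is replaced by any constant, a polynomial time procedure remains consistent without eigenvalue bounds, at the cost of powers of $q$ in the model sizes and signal strength required. If the condition holds only at the true model, without a margin, selection is NP-hard under randomized reductions.

**Keywords:** Irrepresentable Condition, best subset selection, stepwise regression, consistency, Gaussian graphical models

## 1. Introduction

Consider the linear model

$$Y=X\beta+\varepsilon, \tag{1}$$

where $X$ is an $n\times p$ design matrix with $p\ge2$. The true model $S=\{j:\beta_j\neq0\}$ has at most $q$ elements, where $q\ge 1$. Put $C=X^TX/n$. For a set $T$ of predictors, let $P_T$ be the projection onto their span and let $\mathrm{RSS}(T)=\|Y-P_TY\|_2^2$. Classical model selection minimizes

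$$J_\lambda(T)=\mathrm{RSS}(T)+\lambda|T| \tag{2}$$

over all $2^p$ models. Its success depends on how well wrong models can imitate $X\beta$, and small eigenvalues of $C$ do no harm by themselves. For general designs, however, subset selection is computationally hard even approximately (Foster et al., 2015).

Lasso (Tibshirani, 1996) replaces (2) by a convex problem. Zhao and Yu (2006) showed that its sign consistency is governed by the Irrepresentable Condition; see also Meinshausen and Bühlmann (2006) and Tropp (2004). They pointed out that, as the support and signs are unknown, one wants the condition for all of them. It then reads

$$\|C_{AA}^{-1}C_{Aj}\|_1<1\quad\text{for every candidate model } A \text{ and every } j\notin A. \tag{3}$$

Their theorems for large $p$ also need a margin below 1 and a lower bound on the eigenvalues of $C_{SS}$. They closed by asking for a feasible method that behaves more like the $\ell_0$ penalty and is consistent under much weaker conditions, and for an analysis of its local minima.

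Later work removed (3) and kept the eigenvalues. Thresholded Lasso (Meinshausen and Yu, 2009), concave penalties (Zhang, 2010; Loh and Wainwright, 2017) and greedy methods (Zhang, 2011; Das and Kempe, 2011) succeed under sparse eigenvalue or related conditions. Under complexity assumptions, some dependence on conditioning is unavoidable for general designs (Zhang et al., 2014; Gao and Aragam, 2025; Lin et al., 2026).

Several badly conditioned cases are known to be tractable. Kelner et al. (2021) treat Gaussian predictors whose dependency graph has small treewidth. Kelner et al. (2023, 2024) treat a few outlying eigenvalues or latent factors. Chandrasekaran et al. (2025) treat prediction when the support is random. The closest work is Kelner et al. (2020), who use electrical networks to regress one node of a walk-summable Gaussian model on the others. Their assumption concerns the response and predictors jointly, so it restricts $\beta$.

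In this paper we keep a version of (3) and remove the eigenvalue conditions. If (3) holds, even non-strictly, for models of size up to a constant multiple of $q$, then a stepwise search with *pairs* matches the statistical rates of best subset selection. Under a signal condition that is necessary up to a logarithm, it returns the true model, which is then also the global minimizer of (2). The coefficients are otherwise arbitrary, and the dependency graph may be dense and unknown. With larger groups, and a polynomial price in $q$, the bound 1 can be replaced by any constant.

Moves involving two variables are an old heuristic (Miller, 2002). Our analysis uses two classical facts. A diagonally dominant matrix is a sum of rank one matrices supported on pairs (see Boman et al., 2005), and the weights of these terms obey the trace identity behind Foster's (1949) theorem on electrical networks. Enlarging the set of features so that every sparse signal correlates with one of them is also the strategy of Kelner et al. (2023).

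Section 2 defines the condition and the procedure, states the main results and gives sufficient conditions. Section 3 examines which ingredients are needed, and Section 4 discusses what remains open. Proofs are in the appendix.

## 2. Model Selection Consistency and the Uniform Irrepresentable Condition

Subset selection does not depend on the units of the predictors, so we measure irrepresentability in a way that does not depend on them either.

**Definition 1** Let $G$ be a positive definite matrix, viewed as a covariance matrix. Its **irrepresentable constant** $\theta(G)$ is the smallest $\theta$ with the following property. Every subset $V$ of the variables can be rescaled by positive factors so that, for each $j\in V$, the coefficients of the regression of variable $j$ on $V\setminus\{j\}$ have $\ell_1$ norm at most $\theta$.

Fix $\theta\ge1$ and $\rho\geq1$, and write $\preceq$ for the positive semidefinite order.

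**Uniform Irrepresentable Condition, UIC$(\theta,\rho,K)$.** For every set $U$ of at most $K$ predictors there is a positive definite matrix $G$ such that

$$\theta(G)\le\theta\qquad\text{and}\qquad G\preceq C_{UU}\preceq\rho\,G. \tag{4}$$

Suppose that any $K$ columns of $X$ are linearly independent and that (3) holds, with equality allowed, for $|A|<K$. Then UIC$(1,1,K)$ holds. The factor $\rho$ makes the condition stable under perturbation and sampling. The condition places no bound on the condition number of $C_{UU}$.

We associate with $\theta$ a group size $w$ and an exponent $a$:

$$w=\lfloor\theta\rfloor+1,\qquad a=\begin{cases}1,&\theta=1,\\ 1+\theta,&\theta>1.\end{cases}$$

The main case is $\theta=1$, where $w=2$ and $a=1$.

**Definition 2** At level $\lambda>0$, the following moves are allowed from a model $T$.

- *Deletion:* remove one predictor, if this raises RSS by at most $\lambda/2$.
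- *Addition:* add at most $w$ predictors, if this lowers RSS by at least $2w\lambda$.

A model that allows no move is **stable** at level $\lambda$. The **stepwise procedure** uses the integer powers of two as levels. It starts from the empty model at the smallest level exceeding $\|Y\|_2^2$. At each level it makes allowed moves, in any order, until it reaches a stable model $T_\lambda$. It then halves the level and continues from $T_\lambda$. We set $T_\lambda=\emptyset$ above the starting level, and at all levels if $Y=0$.

Every move lowers $J_\lambda$ by at least $\lambda/2$, and finding a move takes $O(p^w)$ least squares fits. The procedure does not need to know $q$.

**Definition 3** The **separation** of the true model is

$$\Delta=\min\Big\{\tfrac1n\|(I-P_T)X\beta\|_2^2:\ |S\setminus T|=1,\ |T\setminus S|\le w-1\Big\},$$

with $\Delta=\infty$ if $S$ is empty.

For $\theta=1$, this is the loss of fit from the least harmful exchange of one true predictor for at most one irrelevant predictor, after all coefficients are refitted.

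The condition enters the proofs only through the following preparatory result.

**Proposition 1.** Assume UIC$(\theta,\rho,K)$ and put $\kappa=\rho(1+\theta)$. There is $\gamma\ge1$, depending only on $\theta$ and $\rho$ and equal to $\rho$ when $\theta=1$, such that the following hold.

(a) Let $A$ and $V$ be disjoint with $|A\cup V|\le K$, and let $H=C_{VV}-C_{VA}C_{AA}^{-1}C_{AV}$. For every $u\in\mathbb R^V$,

$$u^TH^{-1}u\le\gamma|V|^a\max_{W\subset V,\,|W|\le w}u_W^T(H_{WW})^{-1}u_W. \tag{5}$$

(b) If $|U|\le K$, then $C_{UU}^{-1}\preceq\kappa\,\mathrm{diag}(C_{UU}^{-1})$.

Taking $u=X_V^T(I-P_A)Y/\sqrt n$ in (5) gives

$$\mathrm{RSS}(A)-\mathrm{RSS}(A\cup V)\le\gamma|V|^a\max_{W\subset V,\,|W|\le w}\big[\mathrm{RSS}(A)-\mathrm{RSS}(A\cup W)\big]. \tag{6}$$

Thus, under (3), whatever $m$ predictors explain together, two of them explain at least a fraction $1/m$ of it.

### 2.1 Model Selection Consistency for Fixed Designs

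In Theorems 1, 2 and 4, $c$ denotes a sufficiently large constant that depends only on $\theta$ and $\rho$. The first result needs no statistical model.

**Theorem 1.** Assume UIC$(\theta,\rho,K)$ with $K\ge cq^a$. For every $Y\in\mathbb R^n$ and $0<\delta<1$, within $cq^a\log(2q/\delta)$ moves the stepwise procedure visits a model $T$ with

$$|T|\le cq^a\qquad\text{and}\qquad \mathrm{RSS}(T)\le\min_{|A|\le q}\mathrm{RSS}(A)+\delta\|Y\|_2^2.$$

For $\theta=1$, a model of size $O(q)$ therefore matches the best model of size $q$ to any accuracy. For general designs, under a small-set expansion hypothesis, the enlargement cannot be bounded by any sublinear power of the restricted condition number (Lin et al., 2026).

**Theorem 2.** In model (1), let the $\varepsilon_i$ be independent with $Ee^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all $t$, where $\sigma>0$. Assume UIC$(\theta,\rho,K)$ with $K\ge cq^a$. With probability at least $1-2/p^2$, the following hold at every level $\lambda\ge96\kappa\sigma^2\log p$.

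(a) The procedure makes at most $cq^a$ moves at this level, and

$$|T_\lambda|\le cq^a,\qquad \|P_{T_\lambda}Y-X\beta\|_2^2\le cq^a\lambda.$$

(b) If also

$$n\Delta\ge c\,q^{(a-1)(a+2)}\lambda, \tag{7}$$

then $T_\lambda=S$, and the least squares coefficients on $T_\lambda$ have the signs of $\beta$. Moreover, $S$ is the unique minimizer of $J_\lambda$ over all $2^p$ models.

The proof shows that under (7) the true model is the only stable model of size at most $K-q$. So there are no false local minima in this range.

For $\theta=1$, the smallest permitted level gives prediction error $O(\sigma^2q\log p/n)$. This is the minimax order for $q\le p^{1-\epsilon}$, already for well conditioned designs (Raskutti et al., 2011). Condition (7) becomes

$$\Delta\ge\text{constant}\times\sigma^2\log p/n,$$

with no factor of $q$. The next result shows that this is almost necessary, for each design and each $\beta$.

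**Theorem 3.** Let the noise be i.i.d. $N(0,\sigma^2)$, let $X$ and $\beta\ne0$ be arbitrary, and define $\Delta$ with $w=2$. There is a vector $\beta'$ with support $S'\ne S$ and $|S'|\le|S|$ such that every selection rule $\hat S$ satisfies

$$P_\beta(\hat S\ne S)+P_{\beta'}(\hat S\ne S')\ge\tfrac12\exp\big(-n\Delta/(2\sigma^2)\big).$$

Consistency at both models thus requires $n\Delta/\sigma^2\to\infty$, whatever the computing time. The factor $\log p$ is needed in the worst case (Wainwright, 2009).

To compare with Zhao and Yu (2006), suppose that the norms in (3) are at most $1-\eta$ for $|A|<K$ and that $C_{SS}\succeq M I$. A squared partial correlation is a product of two regression coefficients, so $\Delta\ge\eta M\min_{j\in S}\beta_j^2$. In their regime, $q=O(n^{c_1})$, $\min_{j\in S}\beta_j^2\gtrsim n^{c_2-1}$ and $\log p=O(n^{c_3})$. As $p\to\infty$, Theorem 2 gives consistency when $c_3<c_2$. Their Gaussian theorem for Lasso requires $c_3<c_2-c_1$, although it imposes irrepresentability only at the true model.

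### 2.2 Model Selection Consistency for Random Designs and Large p

Now let the rows of $X$ be i.i.d. $N(0,\Sigma)$, independent of i.i.d. $N(0,\sigma^2)$ noise. Both $\Sigma$ and $\sigma>0$ are unknown, and the condition is imposed on $\Sigma$ alone.

Let $\Delta_\Sigma$ be the population separation. It is the minimum of $(\beta-\beta')^T\Sigma(\beta-\beta')$ over vectors $\beta'$ supported on the models of Definition 3. Stop the procedure at the first level $\lambda$ for which

$$\lambda\le h\,\mathrm{RSS}(T_\lambda)/n,\qquad h=1536\,\rho(1+\theta)\log p, \tag{8}$$

and let $\hat\beta$ be the least squares estimate on that model.

**Theorem 4.** Suppose that $\Sigma$ satisfies UIC$(\theta,\rho,K)$ with $K\ge cq^a$, and that $n\ge cq^a\log p$. With probability at least $1-6/p^2$, the procedure makes at most $cq^a$ moves per level, stops at a level of order $\sigma^2\log p$, and gives

$$(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta)\le c\,\sigma^2q^a\log p/n.$$

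If also $n\Delta_\Sigma\ge c\,q^{(a-1)(a+2)}\sigma^2\log p$, then $\mathrm{sign}(\hat\beta)=\mathrm{sign}(\beta)$ on the same event.

For $\theta=1$, the sample size required is of order

$$\big(q+\sigma^2/\Delta_\Sigma\big)\log p. \tag{9}$$

Gao and Aragam (2025) determine the minimax sample size for variable selection under general dependence, and show that best subset selection attains it. In terms of their lower bound $\omega$ on conditional covariances, $\Delta_\Sigma\ge\omega\min_{j\in S}\beta_j^2$. Hence (9) attains their rate when $q\le p^{1-\epsilon}$. Their lower bounds use constant correlation and identity covariances, which satisfy UIC$(1,1,p)$.

Regressing each variable on the others gives a result on graphical models. A symmetric matrix $\Theta$ is diagonally dominant if $\sum_{i\ne j}|\Theta_{ij}|\le\Theta_{jj}$ for all $j$. A nonsingular Gaussian model is *walk-summable* if its precision matrix is diagonally dominant after a positive rescaling of the variables (Malioutov et al., 2006; Kelner et al., 2020).

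**Theorem 5.** Let $N(0,\Theta^{-1})$ be a walk-summable model on $p\ge3$ variables. Suppose that $|\Theta_{ij}|\ge\alpha\sqrt{\Theta_{ii}\Theta_{jj}}$ on every edge, where $0<\alpha<1$. There is an absolute constant $c_0$ such that, from

$$n\ge c_0\,\alpha^{-2}\log p$$

i.i.d. observations, the stepwise procedure with pairs and rule (8), applied at each node with $\theta=\rho=1$, recovers the graph with probability at least $1-14/p$.

For $\alpha\le1/2$ this order is necessary, even for graphs with one edge (Wang et al., 2010). With $d$ the maximum degree, the polynomial time guarantees of Kelner et al. (2020) have order $d\alpha^{-4}\log p$ for walk-summable models and $d\alpha^{-2}\log(1/\alpha)\log p$ for attractive ones. Misra et al. (2020) treat all Gaussian graphical models with $O(d\alpha^{-2}\log p)$ observations, in time $p^{O(d)}$.

### 2.3 Analysis and Sufficient Conditions

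The following statements apply to a fixed $C$, or to $\Sigma$ in Theorem 4.

**Corollary 1. (Walk-Summable Designs)** If $C^{-1}$ is diagonally dominant after a positive rescaling, then UIC$(1,1,p)$ holds. This includes every positive definite $C$ whose inverse has nonpositive off-diagonal entries, every Gaussian tree model, and all marginals of these.

The class contains attractive models and Gaussian free fields on arbitrary weighted graphs. It also contains two examples of Zhao and Yu (2006) with their restrictions removed: constant correlation with any $0\le r<1$, and power decay correlation $r^{|i-j|}$ with any $|r|<1$. The constants in our theorems stay fixed as $r\to1$.

**Corollary 2. (Bounded Distortion)** Suppose that $C_0$ satisfies UIC$(\theta,\rho,K)$. If $m_1v^TC_0v\le v^TCv\le m_2v^TC_0v$ for all $K$-sparse $v$, where $m_1>0$, then $C$ satisfies UIC$(\theta,\rho m_2/m_1,K)$.

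With $C_0=I$, this shows that the case $\theta=1$ includes all designs with bounded sparse condition number, the setting of Zhang (2010). It also includes stationary designs whose spectral density is within constant factors of that of a first order autoregression, however close to a unit root. Such designs may violate (3).

The last two examples use $\theta>1$.

**Corollary 3. (Block-wise Designs)** If $C$ is positive definite and block diagonal with blocks of size at most $k$, where $k\geq2$, then UIC$(k-1,1,p)$ holds.

**Corollary 4. (Latent Factors)** Let $C=C_0+F$, where $C_0$ is as in Corollary 1 and $F$ is any positive semidefinite matrix of rank $k\ge1$. Then UIC$(12k,1,p)$ holds.

## 3. Examples and Limits

### 3.1 Example 1: Lasso Can Fail under the Same Condition

Let $p=3$, with unit diagonal, $C_{12}=1-n^{-2}$ and $C_{13}=C_{23}=0$. Let $\beta=(n,-n,0)^T$ and let the noise be standard Gaussian. Condition (3) holds for every model, and $\Delta\to2$.

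Suppose that a minimizer $\hat\beta$ of $\|Y-Xv\|_2^2+\lambda\|v\|_1$ has the correct signs. Subtracting the optimality conditions for the first two coordinates gives

$$\lambda=2-(\hat\beta_1-\hat\beta_2)/n+(X_1-X_2)^T\varepsilon\le2+o_P(1).$$

The third coordinate requires $\lambda\ge2|X_3^T\varepsilon|$, which has order $\sqrt n$. So the probability that any $\lambda$ gives the correct signs tends to zero.

A high dimensional failure is given by Kelner et al. (2021). For random walk predictors, which belong to Corollary 1, Lasso can need a number of observations polynomial in $p$ even without noise.

### 3.2 Example 2: The Group Size Cannot Be Reduced

Take $w\geq2$ normalized predictors with constant correlation $-(1-\delta)/(w-1)$, where $0<\delta<1$. Their irrepresentable constant is at most $w-1$ by Corollary 3. Let $Y=X\beta$ with $\beta=\delta^{-1/2}\mathbf 1$, so that $\|Y\|_2^2=nw$ and $C\beta=\delta^{1/2}\mathbf 1$.

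Every proper principal submatrix of $C$ has smallest eigenvalue at least $1/(w-1)$. A group of fewer than $w$ predictors therefore lowers RSS by at most $n\delta(w-1)^2$. Letting $\delta\to0$ shows that no inequality of the form (6) holds with smaller groups. In particular, the usual forward step with one predictor does not suffice under (3).

### 3.3 Example 3: The Condition at the True Model Is Not Enough

Irrepresentability at the true model alone, without a margin, does not make selection feasible. Below, an algorithm may read polynomially many bits of each real input.

**Proposition 2.** Consider models (1) with standard Gaussian noise, unit diagonal $C$, $n\ge p^2$, $|S|=q$ and $\beta=\mathbf 1_S$, such that

- $C_{SS}=I$;
- $\|C_{SS}^{-1}C_{Sj}\|_1<1$ for every $j\notin S$;
- $\|(I-P_T)X\beta\|_2^2\ge n/4$ for every $T\ne S$ with $|T|\le q$.

Unless NP = RP, no randomized polynomial time algorithm selects $S$ with probability at least $1/2$ in all these models.

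## 4. Discussion

Required of all small models, the Irrepresentable Condition is sufficient for feasible model selection at the rates of exhaustive search. It can replace the eigenvalue assumptions, and in the form (4) it contains the bounded sparse condition number as a special case. The procedure is a local search for the $\ell_0$ criterion, and the irrepresentable constant determines how many predictors must be allowed to enter together.

The rates are sharp only for $\theta=1$ and bounded $\rho$. For $\theta>1$, the prediction bound has $q^{1+\theta}$ in place of $q$, and the signal condition has an extra factor $q^{\theta(\theta+3)}$. We do not know whether these powers are necessary. Nor do we know whether the exponent of $p$ in the running time must grow with $\theta$ for other algorithms.

The numerical constants have not been optimized, and we have not studied finite sample performance. We count moves in exact arithmetic, so an implementation needs enough precision to resolve nearly collinear predictors.

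## Appendix A. Proofs

For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm and $|\cdot|$ is the entrywise absolute value.

**Lemma 1.** Let $G$ be positive definite. For a subset $V$, put $\Omega=(G_{VV})^{-1}$. Let $R_V$ have zero diagonal and off-diagonal entries $|\Omega_{ij}|/\sqrt{\Omega_{ii}\Omega_{jj}}$. Then

$$\theta(G)=\max_V\|R_V\|,\qquad \Omega\preceq(1+\theta(G))\,\mathrm{diag}(\Omega).$$

Also, $\theta(G)\le1$ if and only if $G^{-1}$ is diagonally dominant after a positive rescaling.

**Proof.** The regression of $j$ on $V\setminus\{j\}$ has coefficients $-\Omega_{ij}/\Omega_{jj}$. If the variables are scaled so that $\Omega_{jj}=d_j^2$, their $\ell_1$ norm is $(R_Vd)_j/d_j$. Apply the Perron–Frobenius theorem to each irreducible block of the symmetric nonnegative matrix $R_V$. It shows that the minimum over $d>0$ of $\max_j(R_Vd)_j/d_j$ is attained and equals $\|R_V\|$. This proves the first claim.

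The second follows because $\Omega$, scaled to unit diagonal, has norm at most $1+\|R_V\|$.

The formula for the coefficients shows that all their $\ell_1$ norms within $V$ are at most 1 exactly when $\Omega$ is diagonally dominant. Each $(G_{VV})^{-1}$ is a Schur complement of $G^{-1}$, and Schur complements of a positive definite diagonally dominant matrix are diagonally dominant (Carlson and Markham, 1979). This gives the last claim. ∎

**Proof of Proposition 1.** For (b), let $G$ be as in (4). Lemma 1 gives

$$C_{UU}^{-1}\preceq G^{-1}\preceq(1+\theta)\,\mathrm{diag}(G^{-1})\preceq\rho(1+\theta)\,\mathrm{diag}(C_{UU}^{-1}).$$

For (a), take $G$ for $U=A\cup V$, and define $\tilde H$ from $G$ as $H$ is defined from $C$. The quadratic form of a Schur complement is obtained by minimizing over the coordinates in $A$. Hence $\tilde H\preceq H\preceq\rho\tilde H$. Put

$$f(W)=u_W^T(\tilde H_{WW})^{-1}u_W,\qquad f^*=\max_{W\subset V,\,|W|\le w}f(W),\qquad m=|V|.$$

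Then $u^TH^{-1}u\le f(V)$ and $f(W)\le\rho\,u_W^T(H_{WW})^{-1}u_W$. It suffices to prove $f(V)\le(\gamma/\rho)m^af^*$.

*Case $\theta=1$.* Rescaling the variables together with $u$ does not change $f$. We may therefore assume that $G^{-1}$ is diagonally dominant. So is its principal submatrix $L=\tilde H^{-1}$. With $\mathbf e_i$ the coordinate vectors and $s_{ij}=\mathrm{sign}(L_{ij})$,

$$L=\sum_{i<j}|L_{ij}|(\mathbf e_i+s_{ij}\mathbf e_j)(\mathbf e_i+s_{ij}\mathbf e_j)^T+\sum_i\Big(L_{ii}-\sum_{j\ne i}|L_{ij}|\Big)\mathbf e_i\mathbf e_i^T.$$

Thus $L=\sum_lz_lz_l^T$, where each $z_l$ has at most two nonzero entries. The Cauchy–Schwarz inequality on the support of $z_l$ gives $(z_l^Tu)^2\le(z_l^T\tilde Hz_l)f^*$. Summing,

$$f(V)=\sum_l(z_l^Tu)^2\le f^*\sum_lz_l^T\tilde Hz_l=f^*\,\mathrm{tr}(L\tilde H)=mf^*.$$

*Case $\theta>1$.* Let $W\subset V$, $L=(\tilde H_{WW})^{-1}$ and $D=\mathrm{diag}(L)$. The matrix $L$ is a principal submatrix of $(G_{A\cup W,A\cup W})^{-1}$. By Lemma 1, $L\preceq aD$, and so $LD^{-1}L\preceq aL$. Block inversion gives $f(W)-f(W\setminus\{j\})=(Lu_W)_j^2/L_{jj}$. Therefore

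$$\sum_{j\in W}\big[f(W)-f(W\setminus\{j\})\big]=u_W^TLD^{-1}Lu_W\le af(W).$$

Some $j\in W$ thus satisfies $f(W\setminus\{j\})\ge(1-a/|W|)f(W)$.

If $m\le w$ there is nothing to prove. Otherwise, remove such elements from $V$ until $w$ remain. Since $a<w+1$,

$$f(V)\le f^*\prod_{v=w+1}^m\frac v{v-a}\le f^*\,\frac{w+1}{w+1-a}\exp\Big(\sum_{v=w+2}^m\frac a{v-w-1}\Big)\le\frac{w+1}{w+1-a}\,e^am^af^*.$$

We may take $\gamma=\rho e^a(w+1)/(w+1-a)$. ∎

The next two lemmas are deterministic. Put $b=\kappa w\gamma$ and assume UIC$(\theta,\rho,K)$ with $K\ge46bq^a$. Let $S$ be any set of at most $q$ predictors. For $\lambda\ge0$, call a model $T$ **$\lambda$-admissible** if

$$\mathrm{RSS}(T)\ge\mathrm{RSS}(S)-\frac{\lambda}{8\kappa}|T\setminus S|. \tag{10}$$

This property persists when $\lambda$ increases. Since $\kappa\ge1$, it implies

$$J_\lambda(T)\ge\mathrm{RSS}(S)+\tfrac78\lambda|T|. \tag{11}$$

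**Lemma 2.** Let $T$ be stable at level $\lambda$ and $\lambda$-admissible. Put $U=S\cup T$ and $m=|S\setminus T|$, and suppose $|U|\le K$. Then

$$\mathrm{RSS}(T)-\mathrm{RSS}(U)\le2w\gamma\lambda m^a,\qquad|T\setminus S|\le34bm^a. \tag{12}$$

**Proof.** The first inequality follows from (6), because no addition is allowed. Denote its left side by $g$, and put $t=|T\setminus S|$. By (10), $\mathrm{RSS}(S)-\mathrm{RSS}(U)\le g+\lambda t/(8\kappa)$. Hence

$$\|P_TY-P_SY\|_2^2\le2\|(P_U-P_T)Y\|_2^2+2\|(P_U-P_S)Y\|_2^2\le4g+\frac{\lambda t}{4\kappa}. \tag{13}$$

We now bound the same quantity from below. Let $\Omega=(X_U^TX_U)^{-1}$ and $D=\mathrm{diag}(\Omega)$. Let $\Omega'$ be $(X_T^TX_T)^{-1}$, extended by zeros to $U$. Let $v$ be the least squares coefficient vector on $T$.

Deleting $j\in T$ raises RSS by $v_j^2/\Omega'_{jj}$, and stability makes this larger than $\lambda/2$. Proposition 1(b) gives $X_U^TX_U\succeq\kappa^{-1}D^{-1}$. The fit on $S$ has zero coefficients on $T\setminus S$, so

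$$\|P_TY-P_SY\|_2^2\ge\frac1\kappa\sum_{j\in T\setminus S}\frac{v_j^2}{\Omega_{jj}}\ge\frac\lambda{2\kappa}\sum_{j\in T\setminus S}\frac{\Omega'_{jj}}{\Omega_{jj}}. \tag{14}$$

Individual ratios in (14) can be arbitrarily small, but few of them are. By block inversion, $\Omega-\Omega'$ is positive semidefinite of rank $m$. It also satisfies $\Omega-\Omega'\preceq\Omega\preceq\kappa D$. Consequently,

$$\sum_{j\in U}\Big(1-\frac{\Omega'_{jj}}{\Omega_{jj}}\Big)=\mathrm{tr}\big(D^{-1/2}(\Omega-\Omega')D^{-1/2}\big)\le\kappa m.$$

All terms on the left are nonnegative, so the last sum in (14) is at least $t-\kappa m$. Comparing with (13) gives $t-\kappa m\le8\kappa g/\lambda+t/2$. Therefore

$$t\le2\kappa m+32\kappa w\gamma m^a\le34bm^a.\qquad∎$$

**Lemma 3.** Fix $\lambda_0\ge0$ and run the procedure through the levels $\lambda\ge\lambda_0$. As long as all models visited are $\lambda_0$-admissible,

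- each of them has at most $45bq^a$ predictors;
- at most $78bq^a$ moves are made at each level;
- the model at the end of each completed level satisfies (12).

**Proof.** We use induction over the levels. Above the starting level the empty model is stable and admissible, so the claims hold there.

Level $\lambda$ starts from $T_{2\lambda}$. Applying (12) at level $2\lambda$, and using $\mathrm{RSS}(U)\le\mathrm{RSS}(S)$, gives

$$J_\lambda(T_{2\lambda})\le\mathrm{RSS}(S)+4w\gamma\lambda q^a+\lambda(q+34bq^a)\le\mathrm{RSS}(S)+39b\lambda q^a.$$

Each move lowers $J_\lambda$ by at least $\lambda/2$. Together with (11), this bounds the model size by $45bq^a$ and the number of moves by $78bq^a$. At the end of the level, $|S\cup T_\lambda|\le46bq^a\le K$, so Lemma 2 applies. ∎

**Proof of Theorem 1.** The case $Y=0$ is trivial. Let $S$ minimize RSS among models of size at most $q$. Run the procedure through the first level $\lambda\le\delta\|Y\|_2^2/(2w\gamma q^a)$. This involves $O(\log(2q/\delta))$ levels. Apply Lemma 3 with $\lambda_0=0$.

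Suppose that a visited model is not $0$-admissible. The first such model has smaller RSS than $S$, and at most $45bq^a+w$ predictors. If there is no such model, (12) shows that the final model has RSS at most $\mathrm{RSS}(S)+\delta\|Y\|_2^2$. In both cases Lemma 3 gives the bound on the number of moves. ∎

**Proof of Theorem 2.** Put $\nu=12\sigma^2\log p$, so that the permitted levels are $\lambda\ge\lambda_0:=8\kappa\nu$.

*The noise.* Let $P$ be a fixed orthogonal projection of rank at most $d$, and let $Z$ be an independent standard Gaussian vector. Then

$$E\exp\Big(\frac{\|P\varepsilon\|_2^2}{4\sigma^2}\Big)=E\exp\Big(\frac{\varepsilon^TPZ}{\sqrt2\,\sigma}\Big)\le E\exp\Big(\frac{\|PZ\|_2^2}4\Big)\le2^{d/2}.$$

So $\|P\varepsilon\|_2^2>\nu d$ has probability at most $(\sqrt2p^{-3})^d$. There are $\binom pd$ models whose symmetric difference with $S$ has size $d$. Outside an event of probability at most $(1+\sqrt2p^{-3})^p-1\le2/p^2$, we therefore have

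$$\|(P_{S\cup T}-P_{S\cap T})\varepsilon\|_2^2\le\nu\big(|S\setminus T|+|T\setminus S|\big)\quad\text{for all }T. \tag{15}$$

Assume (15). Applied to $U=S\cup T$ in place of $T$, it gives

$$\mathrm{RSS}(T)\ge\mathrm{RSS}(U)=\mathrm{RSS}(S)-\|(P_U-P_S)\varepsilon\|_2^2\ge\mathrm{RSS}(S)-\nu|T\setminus S|.$$

Every model is thus $\lambda_0$-admissible, and Lemma 3 gives the bounds on sizes and moves. Applying (15) also to the empty model gives

$$\|P_U\varepsilon\|_2^2\le\nu|U|\quad\text{for all }U\supset S. \tag{16}$$

*Prediction.* Let $T$ be any model that is stable at a level $\lambda\ge\lambda_0$, with $|U|\le K$. Put $m=|S\setminus T|$ and $V=(S\setminus T)\cup(T\setminus S)$. By Lemma 2, $|V|\le35bm^a$. Since $(I-P_T)X\beta=(P_U-P_T)(Y-\varepsilon)$, inequalities (12) and (15) yield

$$\|(I-P_T)X\beta\|_2^2\le4w\gamma\lambda m^a+70\nu bm^a\le13w\gamma\lambda m^a. \tag{17}$$

Also $\|P_TY-X\beta\|_2^2=\|(I-P_T)X\beta\|_2^2+\|P_T\varepsilon\|_2^2$. By (16), the last term is at most $\nu|U|\le35\nu bq^a$. This proves (a).

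*Selection.* Suppose $m\ge1$. We show that $\Delta$, although defined by omitting one predictor, controls the cost of omitting $m$ of them. Put $A=S\cap T$ and let $H$ be as in Proposition 1(a). Then

$$\tfrac1n\|(I-P_T)X\beta\|_2^2=\min\big\{v^THv:\ v\in\mathbb R^V,\ v_j=\beta_j\text{ for }j\in S\setminus T\big\}. \tag{18}$$

Define $u_j=1/\beta_j$ on $S\setminus T$ and $u_j=0$ on $T\setminus S$. Every $v$ in (18) satisfies $u^Tv=m$, so $v^THv\ge m^2/(u^TH^{-1}u)$.

Let $W\subset V$ with $|W|\le w$, and let $j\in W\cap S$. The reciprocal of $[(H_{WW})^{-1}]_{jj}$ is

$$\tfrac1n\|(I-P_{(A\cup W)\setminus\{j\}})X_j\|_2^2\ge\tfrac1n\|(I-P_{(S\cup W)\setminus\{j\}})X_j\|_2^2\ge\Delta/\beta_j^2.$$

The last step uses Definition 3 and $|W\setminus S|\le w-1$. The triangle inequality now gives

$$u_W^T(H_{WW})^{-1}u_W\le\Big(\sum_{j\in W\cap S}|u_j|\,[(H_{WW})^{-1}]_{jj}^{1/2}\Big)^2\le w^2/\Delta.$$

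By (5), $u^TH^{-1}u\le\gamma|V|^aw^2/\Delta$. Hence

$$\|(I-P_T)X\beta\|_2^2\ge\frac{n\Delta\,m^2}{\gamma w^2(35b)^am^{a^2}}.$$

Together with (17), this gives $n\Delta\le13w^3\gamma^2(35b)^a\lambda q^{a^2+a-2}$, which contradicts (7) for large $c$. Thus $m=0$, and (12) forces $T=S$. In particular, $T_\lambda=S$.

*Signs and the global minimum.* Let $\hat\beta$ be the least squares estimate on $S$. For $j\in S$ put $\xi_j=(I-P_{S\setminus\{j\}})X_j$. By (15) and (7),

$$(\hat\beta_j-\beta_j)^2\|\xi_j\|_2^2=\|(P_S-P_{S\setminus\{j\}})\varepsilon\|_2^2\le\nu<n\Delta\le\beta_j^2\|\xi_j\|_2^2.$$

So the signs are correct.

Finally, any minimizer $T$ of $J_\lambda$ is stable. Since $J_\lambda(T)\le J_\lambda(S)$, inequality (11) gives $|T|\le8q/7$. Then $|S\cup T|\le K$, and the argument above shows that $T=S$. ∎

**Proof of Theorem 3.** Let $T$ attain the minimum in Definition 3, and choose $\beta'$ supported on $T$ with $X\beta'=P_TX\beta$. Its support omits an element of $S$ and has size at most $|S|$. The Kullback–Leibler divergence between the two laws of $Y$ is $n\Delta/(2\sigma^2)$.

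By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009). Apply this to the test that accepts $\beta$ when $\hat S=S$. ∎

**Proof of Theorem 4.** Let $\kappa$, $\gamma$ and $b$ be the constants for $(\theta,4\rho)$. Reduce $K$ to $\lceil46bq^a\rceil$. For large $c$ we have $n\ge400K\log p$ and $n\ge4hw\gamma q^a$.

The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt n/8$ and a union bound over sets of size $\min(K,p)$. With probability at least $1-2/p^2$,

$$\tfrac12\Sigma_{UU}\preceq C_{UU}\preceq2\Sigma_{UU}\quad\text{for all }|U|\le K. \tag{19}$$

On this event $C$ satisfies UIC$(\theta,4\rho,K)$, and $\Delta\ge\Delta_\Sigma/2$.

Conditionally on $X$, (15) fails with probability at most $2/p^2$. The chi-square tail bound gives $\frac34n\sigma^2\le\|\varepsilon\|_2^2\le\frac54n\sigma^2$, except with probability $2e^{-n/128}\le2/p^2$. Assume all three events.

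Put $\lambda_0=96\kappa\sigma^2\log p$, so that $h\sigma^2=4\lambda_0$. At every level $\lambda\ge\lambda_0$, inequalities (16) and (12) give

$$\tfrac12n\sigma^2\le\|\varepsilon\|_2^2-\nu K\le\mathrm{RSS}(T_\lambda)\le\tfrac54n\sigma^2+2w\gamma\lambda q^a.$$

The lower bound shows that (8) holds at the level in $[\lambda_0,2\lambda_0)$. So the stopping level $\hat\lambda$ is at least $\lambda_0$. The upper bound gives $\hat\lambda\le\frac54h\sigma^2+\hat\lambda/2$, so $\hat\lambda\le10\lambda_0$.

Now apply Theorem 2 at level $\hat\lambda$. The vector $\hat\beta-\beta$ has at most $K$ nonzero entries, so (19) converts its empirical prediction bound into the stated one. ∎

**Proof of Theorem 5.** By Lemma 1, the covariance matrix and all its principal submatrices have irrepresentable constant at most 1. Fix a node $i$ as the response. Its regression on the other variables has coefficients $\beta_j=-\Theta_{ij}/\Theta_{ii}$ and independent Gaussian noise of variance $\sigma^2=1/\Theta_{ii}$.

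The matrix of absolute partial correlations has norm at most 1, again by Lemma 1. Each of its rows therefore has Euclidean norm at most 1, and the degree of $i$ is at most $q=\lfloor\alpha^{-2}\rfloor$.

The variance of variable $j$ given any set of other variables is at least $1/\Theta_{jj}$. Hence

$$\frac{\Delta_\Sigma}{\sigma^2}\ge\min_{j\ne i:\,\Theta_{ij}\ne0}\frac{\Theta_{ij}^2}{\Theta_{ii}\Theta_{jj}}\ge\alpha^2.$$

Apply Theorem 4 with $\theta=\rho=1$ and $p-1$ predictors. A union bound over the nodes gives failure probability at most $6p/(p-1)^2\le14/p$. ∎

**Proof of Corollary 1.** The first statement, and closure under marginals, follow from Lemma 1.

Suppose that the precision matrix has nonpositive off-diagonal entries. Scaled to unit diagonal, it equals $I-R$ with $R$ symmetric and nonnegative. Positive definiteness and the Perron–Frobenius theorem give $\|R\|<1$. The proof of Lemma 1 then supplies a rescaling that makes it diagonally dominant.

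On a tree, the signs of the variables can be changed to make all off-diagonal entries nonpositive. This does not change $\theta$. ∎

**Proof of Corollaries 2 and 3.** For Corollary 2, replace $G$ by $m_1G$ in (4). For Corollary 3, each $R_V$ has at most $k-1$ nonzero entries in a row, all at most 1. So $\|R_V\|\le k-1$. ∎

**Proof of Corollary 4.** Fix $V$ and rescale so that $\Omega_0=((C_0)_{VV})^{-1}$ has unit diagonal. By Lemma 1, $\|\,|\Omega_0|\,\|\le2$. We can write $(C_{VV})^{-1}=\Omega_0-Q$, where $0\preceq Q\preceq\Omega_0\preceq2I$ and $Q$ has rank at most $k$. Thus $\mathrm{tr}\,Q\le2k$ and $\|Q\|_F\le2\sqrt k$.

Let $B=\{j:Q_{jj}>1/2\}$ and $A=V\setminus B$, so that $|B|\le4k$. Let $N$ be $(C_{VV})^{-1}$ scaled to unit diagonal. Before scaling, the diagonal entries on $A$ are at least $1/2$. Therefore

$$\|N_{AA}\|\le4,\qquad\|\,|N_{AA}|\,\|\le2(2+2\sqrt k)\le8k,\qquad\|\,|N_{BB}|\,\|\le4k.$$

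For $j\in B$, positive semidefiniteness gives $N_{Aj}N_{Aj}^T\preceq N_{AA}$. Hence $\|N_{Aj}\|_2^2\le4$ and $\|N_{AB}\|_F\le4\sqrt k$. Combining the blocks gives $\|R_V\|\le\|\,|N|\,\|\le8k+4\sqrt k\le12k$. ∎

**Proof of Proposition 2.** In exact cover by 3-sets, one is given $p$ triples from a set of $3q$ elements and seeks $q$ of them that partition it. Satisfiability reduces to this problem while preserving the number of solutions (Hunt et al., 1998). By Valiant and Vazirani (1986), a randomized polynomial time algorithm that finds the cover whenever it is unique would imply NP = RP.

Let $B$ be the $3q\times p$ incidence matrix of an instance with a unique cover $S$. Put $n=(3q+p)^2$ and $\delta=1/(qn^3)$, and define

$$X=\sqrt{\frac n{3+\delta}}\begin{pmatrix}B\\ \sqrt\delta\,I_p\\0\end{pmatrix},\qquad\beta=\mathbf 1_S,$$

with enough zero rows to make $n$ in total.

Then $C$ has unit diagonal and $C_{SS}=I$. Each element of a triple outside $S$ lies in exactly one triple of $S$, so $\|C_{Sj}\|_1=3/(3+\delta)<1$. Any other collection $T$ of at most $q$ triples leaves an element uncovered. That row contributes $n/(3+\delta)\ge n/4$ to $\|(I-P_T)X\beta\|_2^2$. The model thus has all the stated properties.

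The first block of $X\beta$ is known without knowing $S$, because $B\beta=\mathbf 1$. The second block has norm at most $1/n$. Replacing it by zero and adding standard Gaussian noise simulates $Y$ within total variation distance $1/n$. Polynomially many bits of these data can be generated in polynomial time with negligible further error.

An algorithm as in the proposition would therefore find the cover with probability at least $1/3$. Its answer can be verified and the trial repeated. ∎
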